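# Consensus without Convexity: Prediction Markets with Tame Preferences, Random Arrivals and One Marginal Trader Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for prediction markets with an automated market maker assume that every trader has convex preferences. We show that one such trader can be enough. We consider finitely many myopic traders with fixed preferences who cannot go bankrupt and who face a smooth cost-function market maker. One of them, the *marginal trader*, has a smooth concave utility and stays away from bankruptcy, as a Kelly bettor with any positive budget does. The others need only prefer more cash to less. Their utilities may be non-concave, kinked or discontinuous, which admits cumulative prospect theory. We assume that the utilities and the cost function are tame (definable in an o-minimal structure), as the usual functional forms are. If traders arrive at random, the price path almost surely has finite length, so the price converges. Under the logarithmic market scoring rule, total trading volume is finite as well. Three examples show that convergence can fail if we drop the random arrivals, the marginal trader, or tameness. For sufficiently wealthy rank-dependent traders with exponential utility facing that rule, the limiting price is a geometric mean of decision weights.

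## 1 Introduction

The price in a prediction market is read as the consensus of its participants. This reading presupposes that the price settles when no news arrives. Sethi and Vaughan [24] and Yu, Gao, Wu and Wang [30] proved that it does when risk-averse traders repeatedly optimize against an automated market maker. Their arguments need every trader's utility to be concave.

There is good evidence that bettors do not behave this way. They overweight small probabilities and evaluate outcomes against a reference point [26, 27]. The resulting utilities are neither concave nor differentiable, and with such traders a competitive equilibrium need not even exist [7]. Yu et al. therefore close their paper by asking what happens when prospect-theory traders are admitted. We address the two parts of that problem.

1. Does the price converge when traders' preferences are not convex?
2. If it does, how do these traders affect the limit?

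Our main result (Theorem 3.1) says that a single conventional trader brings the whole market to rest. We need one trader with a smooth concave utility who stays away from bankruptcy. His wealth may be arbitrarily small and his belief may be wrong. The other traders may have any fixed preferences that increase with cash, and they need only find local optima. If the utilities and the cost function are tame and arrivals are random, then the price path almost surely has finite length. The same holds for deterministic arrivals with bounded waiting times, provided the conventional trader moves in every second period. An operator can thus enforce convergence in these settings by running one small Kelly account.

None of the three main hypotheses can be dropped (Theorem 5.1). In particular, under a trading sequence of period four, one trader who overweights the probability 1/2 by an arbitrarily small amount can keep the price oscillating forever. So the convergence theorem of [30], which covers all sequences in which everyone trades infinitely often, does not extend to prospect theory in that form.

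We also describe the limit when utilities are continuous, traders optimize globally and the market maker is strongly curved. For rank-dependent exponential traders, the geometric-mean formula of [30] survives with decision weights in place of beliefs (Corollary 4.2). The conventional trader secures convergence, but he does not remove the bias of the others.

The main obstacle is that the market has no potential function. With wealth effects, there is no fixed sum of utilities that every trade optimizes. Without convexity, a trader can make a large trade for almost no gain, and limit points need not be Pareto optimal. We instead follow one quantity, the utility that the conventional trader has yet to gain. A revealed-preference argument shows that this quantity satisfies an inequality of Kurdyka–Łojasiewicz type. The argument never differentiates another trader's utility.

Section 2 sets up the model, and Section 3 states the convergence theorem. Section 4 studies the limiting price, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the Appendix.

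### 1.1 Related Research

We use the cost-function market makers of Hanson [15] and Chen and Pennock [5]. The closest results are the convergence theorems of [24], for binary markets, and [30], for many outcomes and smooth concave utilities. Huang, Wang and Wang [16] prove convergence for two smooth concave traders who alternate against a constant-function market maker. Frongillo and Reid [14] and Dudík et al. [11] obtain rates when there are no wealth effects, in which case trading is coordinate descent on a convex potential. Our theorem allows far more general preferences than [30]. In exchange it needs tameness and restricts the trading sequence.

The classical literature on trading out of equilibrium, such as Uzawa [28] and Smale [25], works with convex or smooth preferences. The name *marginal trader* is borrowed from Forsythe et al. [13], who attributed the accuracy of the Iowa market to a small group of unbiased participants. It is also well known that a rebalancing trader earns an amount of the order of the squared price change [12, 19]. Lemma A.1 is a version of this fact.

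Our tools come from tame optimization. Kurdyka [18] proved the gradient inequality for definable functions. Attouch, Bolte and Svaiter [2, 3] turned it into finite-length theorems and rates for methods that decrease one objective by at least a multiple of the squared step. Similar inequalities have been assumed in multiobjective optimization [29]. We borrow Kurdyka's device of following a curve of nearly minimal slope, and the summation argument of [2, 3]. Their theorems do not apply here, since we have neither a common objective nor sufficient decrease. Two of our examples are in the spirit of Powell's cycling coordinate descent [23] and of the spiral examples for gradient methods [1].

**Notations.** We write $\mathbf e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $\mathbb R^I_{++}$ for the open positive orthant. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the realized path, but not on time.

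## 2 Market Model and Trading Process

There are $I\ge2$ outcomes, one Arrow–Debreu security for each, and $J\ge2$ traders. As in [30], the *position* $x_{j,t}\in\mathbb R^I_+$ lists trader $j$'s wealth in each outcome at time $t$. The usual initial position is a cash endowment $x_{j,0}=W_j\mathbf e$. The market maker's net liability is
$$Q_t=\sum_{j}(x_{j,t}-x_{j,0}).$$

We describe the market maker by a cost function $C$. This is equivalent to the multivariate utility description [30, Proposition 2.1].

**Assumption 1.** The function $C:\mathbb R^I\to\mathbb R$ is convex, $C(0)=0$, and $\nabla C$ exists and is locally Lipschitz. For every $Q$, $\nabla C(Q)$ is a strictly positive probability vector.

It follows that $C(Q+m\mathbf e)=C(Q)+m$. The price is $p_t=\nabla C(Q_t)$. A trade $z$, net of payment, is accepted if $C(Q_t+z)\le0$. We call $C$ *strongly curved* if it is $C^2$ and its Hessian is positive definite on $\mathbf e^\perp$. The main example is the logarithmic market scoring rule (LMSR) with liquidity $b$ and a strictly positive prior $\theta$:
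$$C(Q)=b\log\sum_i\theta_ie^{Q_i/b}.$$

**Assumption 2.** Trader $j$ has a set $X_j\subseteq\mathbb R^I_+$ of admissible positions, containing $x_{j,0}$, and a utility $V_j:X_j\to\mathbb R$. If $x\in X_j$ and $m>0$, then $x+m\mathbf e\in X_j$ and $V_j(x+m\mathbf e)>V_j(x)$.

From position $x$ and liability $Q$, trader $j$ can reach the set
$$B_j(x,Q)=\{x'\in X_j: C(Q+x'-x)\le 0\}.$$

**Trading Process.** At each time $t=0,1,\dots$ one trader $j=j_t$ arrives. He moves to a local maximizer $x_{j,t+1}$ of $V_j$ on $B_j(x_{j,t},Q_t)$ that satisfies $V_j(x_{j,t+1})\ge V_j(x_{j,t})$. All other positions are unchanged.

Global maximization, as in [30], is a special case, and ties may be broken in any way. Maximizers exist if, for instance, $X_j$ is closed and $V_j$ is upper semicontinuous.

Since cash is desirable, $C(Q_t)=0$ for all $t$. Convexity gives $p_0\cdot Q_t\le0$. As positions are nonnegative, they remain in a fixed bounded set.

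Our only regularity requirement on general traders is tameness. An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$ with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its members in $\mathbb R$ are finite unions of points and intervals. The members are called *definable*, and so is a function whose graph is a member. The structure is *polynomially bounded* if every definable function on $\mathbb R$ grows at most polynomially at infinity.

**Assumption 3 (tameness).** There is an o-minimal structure in which the restrictions of $C,V_1,\dots,V_J$ to every bounded box are definable.

One o-minimal structure contains $\exp$, $\log$ and all analytic functions restricted to compact boxes [10]. A polynomially bounded one contains the restricted analytic functions and all real powers [20]. Hence Assumptions 2 and 3 admit, in any mixture:

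- expected utility with exponential, logarithmic or power utility;
- cumulative prospect theory with a fixed reference point, a piecewise power or exponential value function, and any strictly increasing weighting functions (these enter only through finitely many constants);
- max-min utility over a polytope of priors, and average value at risk;
- a discontinuous bonus for reaching a wealth target, and trading in whole lots.

**Definition 2.1.** Trader 1 is *marginal* if:

1. $X_1$ is convex and contains $\mathbb R^I_{++}$;
2. $V_1$ is concave and has a locally Lipschitz gradient on $\mathbb R^I_{++}$;
3. his positions $x_{1,t}$ stay in a compact subset of $\mathbb R^I_{++}$.

The third condition is automatic for the standard risk-averse trader, including every trader with constant relative risk aversion.

**Proposition 2.2.** *Under Assumptions 1 and 2, let $V_1(x)=\sum_i\pi_iu(x_i)$ on $X_1=\mathbb R^I_{++}$. Suppose that all $\pi_i>0$, and that $u$ is $C^2$ with $u'>0$, $u''\le0$ and $u'(0+)=\infty$. Then trader 1 is marginal.*

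## 3 Convergence of Market States in General Setting

We consider two kinds of trading sequence.

- A sequence is **random** if there is $\rho>0$ such that $\Pr(j_t=j\mid\mathcal F_t)\ge\rho$ for all $j$ and $t$. Here $(\mathcal F_t)$ is a filtration such that the positions at time $t$ and the earlier arrivals are $\mathcal F_t$-measurable.
- A sequence is **monitored** if $j_t=1$ for all even $t$, and there is $m$ such that every trader arrives in any $m$ consecutive periods.

Independent uniform arrivals are random. So is the schedule of an adaptive adversary who is overruled by a uniform draw with a small fixed probability in each period.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold and that trader 1 is marginal. The following statements hold almost surely for a random trading sequence, and always for a monitored one.*

*(i) We have $\sum_t\|p_{t+1}-p_t\|<\infty$. In particular, $p_t$ converges to a limit $p^*$.*

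*(ii) If $C$ is strongly curved, the total volume $\sum_t\sum_j\|x_{j,t+1}-x_{j,t}\|$ is finite. In particular, each position converges to a limit $x_j^*$.*

*(iii) If the structure in Assumption 3 is polynomially bounded, then $\|p_t-p^*\|=O(t^{-\varepsilon})$ for some path-dependent $\varepsilon>0$.*

The proof has three steps. Let $G_t$ be the utility that the marginal trader will still gain after time $t$.

First, suppose another trader moves between two consecutive visits of the marginal trader. The marginal trader then gains at least a multiple of the squared price change. After a short stretch in which this happens to everyone, the prices at which the traders last traded differ by at most a multiple of the square root of his gain.

Second, this price disagreement cannot be too small compared with $G_t$. Along a curve of individually optimal positions on which nobody is made worse off, each trader's change of position has nonnegative value at his own price. At the market price, these changes have total value zero. So the marginal trader can gain only at a rate proportional to the disagreement. Tameness turns this statement about curves into an inequality at all late states.

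Third, these two bounds make the price changes that he observes summable. With random arrivals, he observes any given change with probability bounded below. The unobserved changes are therefore summable too.

The theorem does not depend on the marginal trader's wealth, so the operator can play this role.

**Corollary 3.2.** *Suppose that Assumptions 1–3 hold, with no marginal trader. Let the operator add an account with any cash budget $W>0$ and utility $\prod_ix_i^{1/I}$ on $\mathbb R^I_{++}$, that is, a Kelly bettor with uniform belief. The conclusions of Theorem 3.1 hold in each of the following cases.*

*(a) The original traders arrive at random, and each period is given to the account instead by an independent fair coin.*

*(b) The original traders have bounded waiting times, and the account trades before each of their arrivals.*

## 4 Limiting Price with Behavioral Traders

### 4.1 General Preferences

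Write $Q^*=\lim_t Q_t$. The next result says that the limit is an equilibrium, and it bounds the waste that non-convexity can cause.

**Proposition 4.1.** *In the setting of Theorem 3.1(ii), suppose that every trader $j\ge2$ has a continuous utility on $X_j=\mathbb R^I_+$ and maximizes it globally. Then the following hold, almost surely in the random case.*

*(a) The limiting price is the marginal trader's risk-neutral belief: $p^*=\nabla V_1(x_1^*)/(\mathbf e\cdot\nabla V_1(x_1^*))$.*

*(b) Each $x_j^*$ maximizes $V_j$ on $B_j(x_j^*,Q^*)$.*

*(c) Suppose that $\nabla^2C\preceq b^{-1}\mathrm{Id}$, as holds for the LMSR. Let $\mathcal N$ be the set of traders whose utility is not quasi-concave. Suppose that the trades $z_j$ leave every trader at least as well off as at $x_j^*$, and that they free an amount $m$ of cash, meaning $C(Q^*+\sum_jz_j+m\mathbf e)\le0$. Then*
$$m\le\frac1{2b}\sum_{j\in\mathcal N}\|z_j\|^2 .$$

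### 4.2 Rank-Dependent Exponential Utility

Rank-dependent utility is cumulative prospect theory with all outcomes counted as gains. Let trader $j$ have a strictly positive belief $\pi_j$ and a strictly increasing weighting function $w_j$ with $w_j(0)=0$ and $w_j(1)=1$. For a ranking $\sigma$ of the outcomes, his *decision weights* are
$$\omega^\sigma_{j,\sigma(k)}=w_j\Big(\sum_{l\le k}\pi_{j,\sigma(l)}\Big)-w_j\Big(\sum_{l<k}\pi_{j,\sigma(l)}\Big).$$
With risk aversion $\alpha_j>0$, his utility on $\mathbb R^I_+$ is
$$V_j(x)=-\sum_i\omega^\sigma_{j,i}\,e^{-\alpha_jx_i}\qquad\text{when }x_{\sigma(1)}\ge\dots\ge x_{\sigma(I)}. \tag{1}$$

**Corollary 4.2.** *Consider an LMSR market with a random or monitored trading sequence, in which all traders globally maximize utilities of the form (1). Suppose that $w_1$ is the identity, and that the cash endowments satisfy $W_j>\alpha_j^{-1}\log(1/\min_{\sigma,i}\omega^\sigma_{j,i})$. Then prices and positions converge, almost surely in the random case, and*
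$$p_i^*\ \propto\ \theta_i^{\,b/T}\prod_{j=1}^J\bar\omega_{j,i}^{\,1/(\alpha_jT)},\qquad T=b+\sum_j\frac1{\alpha_j}. \tag{2}$$
*Here $\bar\omega_j$ is a convex combination of the vectors $\omega_j^\sigma$ whose ranking $\sigma$ is consistent with $x_j^*$.*

Without probability weighting, (2) is the formula of [30] for exponential utility. With weighting, it produces a favorite–longshot bias.

To see this, take two outcomes. Suppose that all traders and the market maker give the first outcome the same probability $\pi$. Suppose also that $w_j(\pi)>\pi$ and $w_j(1-\pi)<1-\pi$ for all $j\ge2$. Both possible decision weights of the first outcome then exceed $\pi$ for these traders, so $p_1^*>\pi$. The marginal trader enters (2) only with the exponent $1/(\alpha_1T)$.

## 5 Markets That Do Not Converge

**Theorem 5.1.** *In each of the following settings there is a market that satisfies Assumptions 1 and 2, has cash endowments and continuous, globally maximized utilities, and whose price does not converge.*

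*(a) **Periodic arrivals.** The market is a binary LMSR market that satisfies Assumption 3. Two traders are marginal, the third is rank-dependent, and the trading sequence has period four. Every trade is the trader's unique optimum.*

*(b) **No marginal trader.** Assumption 3 holds, and two of the three traders have concave utilities. The price diverges almost surely under every random sequence, however ties are broken.*

*(c) **No tameness.** One trader is marginal and the other has a locally Lipschitz utility. The price diverges under every sequence in which both trade infinitely often.*

In (a), an optimist and a pessimist never trade in succession. Between their visits the rank-dependent trader switches sides, so each of them always finds a price close to his own valuation. Their disagreement is never resolved. Under random arrivals the same market converges, by Theorem 3.1. Part (b) shows that the marginal trader's smoothness matters, and that concavity alone is not enough.

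These examples use exact symmetries or tuned utilities. They show that the hypotheses cannot be removed from a theorem that holds for all parameter values. We do not claim that they survive perturbation.

## 6 Conclusion

Convergence of a prediction market does not require a risk-averse population. For myopic traders with fixed tame preferences and random arrivals, it is enough that one smooth, concave trader stays away from bankruptcy. This answers the convergence question of [30] for prospect-theory traders whenever such a trader is present, and an operator can always supply one.

Several questions remain open. We do not know whether the marginal trader can be dispensed with in binary markets when traders move only for a strict gain, or in general markets for generic parameters. The exponent in Theorem 3.1(iii) is not explicit. Finally, reference points that move with a trader's position are not covered, because such a trader has no fixed utility.

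## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

[2] H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

[3] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[5] Y. Chen, D. M. Pennock. A utility framework for bounded-loss market makers. *UAI*, 2007.

[6] M. Coste. *An Introduction to O-minimal Geometry.* Lecture notes, Pisa, 2000.

[7] E. De Giorgi, T. Hens, M. O. Rieger. Financial market equilibria with cumulative prospect theory. *J. Math. Econ.* 46, 2010.

[8] J. L. Doob. *Stochastic Processes.* Wiley, 1953.

[9] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

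[10] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[11] M. Dudík, S. Lahaie, R. Rogers, J. W. Vaughan. A decomposition of forecast error in prediction markets. *NeurIPS*, 2017.

[12] E. R. Fernholz. *Stochastic Portfolio Theory.* Springer, 2002.

[13] R. Forsythe, F. Nelson, G. R. Neumann, J. Wright. Anatomy of an experimental political stock market. *Amer. Econ. Rev.* 82, 1992.

[14] R. Frongillo, M. D. Reid. Convergence analysis of prediction markets via randomized subspace descent. *NeurIPS*, 2015.

[15] R. Hanson. Combinatorial information market design. *Inf. Syst. Front.* 5, 2003.

[16] M. Huang, R. Wang, Y. Wang. Equilibrium in closed constant-function market maker economies. arXiv:2608.23915, 2026.

[17] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[18] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

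[19] J. Milionis, C. C. Moallemi, T. Roughgarden, A. L. Zhang. Automated market making and loss-versus-rebalancing. arXiv:2208.06046, 2022.

[20] C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68, 1994.

[21] C. Miller. Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.* 122, 1994.

[22] S. Scholtes. *Introduction to Piecewise Differentiable Equations.* Springer, 2012.

[23] M. J. D. Powell. On search directions for minimization algorithms. *Math. Program.* 4, 1973.

[24] R. Sethi, J. W. Vaughan. Belief aggregation with automated market makers. *Comput. Econ.* 48, 2016.

[25] S. Smale. Exchange processes with price adjustment. *J. Math. Econ.* 3, 1976.

[26] E. Snowberg, J. Wolfers. Explaining the favorite–long shot bias: Is it risk-love or misperceptions? *J. Polit. Econ.* 118, 2010.

[27] A. Tversky, D. Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. *J. Risk Uncertain.* 5, 1992.

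[28] H. Uzawa. On the stability of Edgeworth's barter process. *Int. Econ. Rev.* 3, 1962.

[29] X. Wang, J. Wang, C. Li. Convergence analysis of inexact descent algorithm for multiobjective optimizations on Riemannian manifolds without curvature constraints. arXiv:2103.11074, 2021.

[30] D. Yu, J. Gao, W. Wu, Z. Wang. Price interpretability of prediction markets: A convergence analysis. arXiv:2205.08913, 2022.

## Appendix A. Proofs of the Convergence Results

### A.1 Standard Facts

We use the following properties of o-minimal structures [6, 9, 10].

- **(O1)** Anything specified by a first-order formula in definable objects and real constants is definable. This includes infima, limits and derivatives.
- **(O2) Monotonicity.** A definable real function on $(0,r)$ is $C^1$ on some interval $(0,r')$, and is constant or strictly monotone there.
- **(O3) Choice.** A definable family of nonempty sets has a definable selection.
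- **(O4) Curve selection.** If $Y$ is definable and $y\in\overline Y\setminus Y$, then some continuous definable curve in $Y$ tends to $y$.
- **(O5) Growth** [21]. In a polynomially bounded structure, a positive definable function on $(0,r)$ is asymptotic to $cg^{\gamma}$ as $g\downarrow0$, for some $c>0$ and $\gamma\in\mathbb R$.

We also use Lévy's conditional Borel–Cantelli lemma [8, Chapter VII].

- **(L)** If $Y_n\in[0,1]$ is $\mathcal G_{n+1}$-measurable for a filtration $(\mathcal G_n)$, then almost surely the series $\sum_nY_n$ and $\sum_n\mathbb E[Y_n\mid\mathcal G_n]$ converge or diverge together.

### A.2 Proof of Proposition 2.2

After a visit of trader 1, his position $x$ and the price $p$ satisfy $\pi_iu'(x_i)=\lambda p_i$ for some $\lambda>0$. Let $W>0$ be the smallest coordinate of $x_{1,0}$. His utility never decreases, so $x_k\ge W$ for some $k$.

The liability is bounded, so all prices are bounded away from zero. Hence, for every $i$,
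$$u'(x_i)=u'(x_k)\,\frac{p_i\pi_k}{p_k\pi_i}\le Ku'(W).$$
Since $u'(0+)=\infty$, every $x_i$ is bounded away from zero. Positions are also bounded above. $\square$

### A.3 Proof of Theorem 3.1

Lemmas A.1–A.4 are deterministic, and we apply them to one fixed path. Let $H\subset\mathbb R^I_{++}$ be a compact box whose interior contains the closure of $\{x_{1,t}\}$.

On $H$, put $\lambda(x)=\mathbf e\cdot\nabla V_1(x)$. This is positive by concavity and Assumption 2, so it lies between two positive constants. Define
$$q_t=\frac{\nabla V_1(x_{1,t})}{\lambda(x_{1,t})},\qquad a_t=\Big(\sup_{x'\in B_1(x_{1,t},Q_t)}V_1(x')-V_1(x_{1,t})\Big)^{1/2}.$$
Thus $a_t^2$ is what trader 1 would gain if he arrived at time $t$. It is finite, because $V_1$ is concave and the budget set is bounded. It is a definable, hence Borel, function of the current state.

If $j_t=1$, his local maximizer is global, so he gains exactly $a_t^2$. The first-order condition then gives $q_{t+1}=p_{t+1}$. If $j_t\ne1$, then $q_{t+1}=q_t$.

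**Lemma A.1.** *For all $t$ we have $\|p_t-q_t\|\le Ka_t$. If $j_t=1$, then also $\|p_{t+1}-p_t\|\le Ka_t$. Consequently, for all $t$,*
$$\|p_{t+1}-p_t\|\le K(a_t+a_{t+1}). \tag{3}$$

*Proof.* Let $d=q_t-p_t$, which is bounded. For $\tau\in(0,1]$, consider the trade
$$z=\tau d-C(Q_t+\tau d)\,\mathbf e.$$
It satisfies $C(Q_t+z)=0$ and $\|z\|\le K\tau\|d\|$. We have $C(Q_t+\tau d)\le\tau p_t\cdot d+K\tau^2\|d\|^2$ and $q_t\cdot\mathbf e=1$. Hence $q_t\cdot z\ge(\tau-K\tau^2)\|d\|^2$.

Fix $\tau$ small and independent of $t$. Then $x_{1,t}+z\in H$, and
$$a_t^2\ \ge\ \lambda(x_{1,t})\,q_t\cdot z-K\|z\|^2\ \ge\ c\|d\|^2 .$$
This proves the first claim.

Now let $j_t=1$, and put $h(Q)=C(Q)-p_{t+1}\cdot(Q-Q_{t+1})$. This function is nonnegative by convexity, and $\nabla h(Q_t)=p_t-p_{t+1}$. For a small fixed $\tau$,
$$0\le h\big(Q_t-\tau\nabla h(Q_t)\big)\le h(Q_t)-\tfrac\tau2\|p_t-p_{t+1}\|^2.$$
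By concavity of $V_1$,
$$a_t^2\ge\lambda(x_{1,t+1})\,p_{t+1}\cdot(Q_{t+1}-Q_t)=\lambda(x_{1,t+1})\,h(Q_t).$$
This proves the second claim. If $j_t\neq1$, then (3) follows from the first claim and $q_{t+1}=q_t$. $\square$

Let $R_j$ be the set of pairs $(x,Q)$ such that $C(Q)=0$ and $x$ is a local maximizer of $V_j$ on $B_j(x,Q)$. A trader's own trade does not change his budget set. So just after any visit of trader $j$, his position and the liability form a pair in $R_j$.

The next lemma is the only place where we use the optimality of the other traders' choices.

**Lemma A.2.** *Let $g\mapsto(x(g),Q(g))$ be a $C^1$ curve in $R_j$, defined on an open interval, along which $V_j(x(g))$ is nonincreasing. Then $\nabla C(Q(g))\cdot x'(g)\le0$ for all $g$.*

*Proof.* Suppose that the product is positive at some $g$. For small $h>0$, the number
$$m_h=-C\big(Q(g)+x(g-h)-x(g)\big)$$
is then positive, and it tends to zero with $h$. The point $x(g-h)+m_h\mathbf e$ lies in $B_j(x(g),Q(g))$ and tends to $x(g)$. Its utility is strictly greater than $V_j(x(g-h))$, which is at least $V_j(x(g))$. This contradicts local optimality. $\square$

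Next we pass from a statement about curves to an inequality at points. The hypothesis concerns only curves along which all the functions $\delta_j$ move in the same direction. The main work is to find such a curve among the points where $\nu$ is nearly minimal.

**Lemma A.3.** *Let $Z$ be a bounded definable set, and let $\delta_1,\dots,\delta_J,\nu:Z\to[0,\infty)$ be definable. Suppose there is $K$ such that*
$$1\le K\,\nu(\zeta(g))\,\|\zeta'(g)\| \tag{4}$$
*along every $C^1$ curve $\zeta:(0,g_0)\to Z$ for which $\delta_1(\zeta(g))=g$ and every $\delta_j(\zeta(g))$ is nondecreasing.*

*Then there are $\varepsilon_0>0$ and a positive, increasing, concave $C^1$ function $\varphi$ on $(0,\varepsilon_0)$ such that*
$$\varphi'(\delta_1(\zeta))\,\nu(\zeta)\ge1\qquad\text{whenever }\zeta\in Z,\ \ \delta_1(\zeta)>0,\ \ \max_j\delta_j(\zeta)<\varepsilon_0 . \tag{5}$$
*In a polynomially bounded structure, one can take $\varphi(g)=K'g^\kappa$ with $0<\kappa<1/2$.*

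*Proof.* For $r,g>0$, let
$$Z(r,g)=\{\zeta\in Z:\ \delta_1(\zeta)=g,\ \ \delta_j(\zeta)\le r\text{ for all }j\ge2\}.$$
Suppose that, for some $r$, this set is empty for all small $g$. Then (5) is vacuous for small $\varepsilon_0$. Otherwise, by o-minimality, for each $r$ it is nonempty for all small $g$.

Where $Z(r,g)$ is nonempty, put $\psi(r,g)=\inf_{Z(r,g)}\nu$. By (O3), choose definably a point $\hat\zeta(r,g)\in Z(r,g)$ with
$$\nu(\hat\zeta(r,g))\le\psi(r,g)+g.$$

For $j\ge2$, let $d_j(r)=\lim_{g\downarrow0}\delta_j(\hat\zeta(r,g))$. The limit exists by (O2). The function $d_j$ is definable, and $0\le d_j(r)\le r$. By (O2) again, there is $r_1>0$ such that on $(0,r_1)$ each $d_j$ is continuous, and is either identically zero or strictly increasing.

Fix $r_0\in(0,r_1)$, and consider the definable set
$$Y=\Big\{\big(r,\,g,\,(\delta_j(\hat\zeta(r,g)))_{j\ge2}\big):\ r>r_0,\ \ Z(r,g)\neq\emptyset,\ \ \delta_j(\hat\zeta(r,g))\ge d_j(r_0)\text{ for all }j\ge2\Big\}.$$
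Let $r\in(r_0,r_1)$. The inequalities defining $Y$ hold for all small $g$: trivially if $d_j\equiv0$, and because $d_j(r)>d_j(r_0)$ otherwise. Hence $(r,0,(d_j(r))_j)\in\overline Y$. Letting $r\downarrow r_0$ shows that $(r_0,0,(d_j(r_0))_j)\in\overline Y\setminus Y$.

By (O4), some definable curve in $Y$ tends to this point. Its $g$-coordinate is positive and tends to zero, so by (O2) we may use it as the parameter. Write $r(g)$ for the first coordinate of the curve, and set $\zeta(g)=\hat\zeta(r(g),g)$.

On a short interval $(0,g_0)$, the curve $\zeta$ is $C^1$ and each $\delta_j(\zeta(g))$ is monotone. For $j\ge2$, this function tends to $d_j(r_0)$ as $g\downarrow0$ and is never below that value. It is therefore nondecreasing, and (4) applies. Since $Z(r_0,g)\subseteq Z(r(g),g)$, we have $\psi(r(g),g)\le\psi(r_0,g)$. Thus, for small $g$,
$$1\le K\big(\psi(r_0,g)+g\big)\,\|\zeta'(g)\| .$$

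Shrink $g_0$ so that $\|\zeta'\|$ and every coordinate of $\zeta$ are monotone. Since $Z$ is bounded, $\|\zeta'\|$ is then integrable. If $\|\zeta'\|$ is nonincreasing, let $h=\|\zeta'\|$. Otherwise, let $h$ be a constant that bounds $\|\zeta'\|$ near zero.

In both cases $h$ is definable, positive, continuous, nonincreasing and integrable. In particular, $g\,h(g)\le\int_0^gh\to0$. Therefore $1\le2K\psi(r_0,g)h(g)$ for small $g$. This is (5), with $\varphi(g)=2K\int_0^gh$ and a small $\varepsilon_0\le r_0$.

In the polynomially bounded case, (O5) gives $h(g)\sim cg^\gamma$, and integrability forces $\gamma>-1$. So $h(g)=O(g^{\kappa-1})$ with $\kappa=\min\{1+\gamma,1/4\}$. $\square$

Call a stretch of consecutive periods an *inspection* if:

- it begins and ends with trader 1;
- every trader arrives during it;
- trader 1 arrives in at least one of any two consecutive periods of it.

Let $G_t=\lim_sV_1(x_{1,s})-V_1(x_{1,t})$. This sequence is nonincreasing and tends to zero.

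**Lemma A.4.** *Let $[s_k,t_k)$, $k\ge1$, be disjoint inspections of bounded length, listed in increasing order. For $k\ge2$, put $\Delta_k=G_{t_{k-1}}-G_{t_k}$. Then $\sum_k\sqrt{\Delta_k}<\infty$. In the polynomially bounded case, $\sum_kk^\varepsilon\sqrt{\Delta_k}<\infty$ for some $\varepsilon>0$.*

*Proof.* **(I) The inequality.** For $j\ge2$, replace $V_j$ by $V_j/(1+|V_j|)$. This changes neither behavior nor definability, and it makes each limit $u_j^*=\lim_tV_j(x_{j,t})$ finite. The limit $u_1^*$ is finite because $V_1$ is bounded on $H$.

Fix a bounded box that contains all positions and liabilities along the path. Let $Z$ be the set of tuples $\zeta=(x_1,\dots,x_J,Q^1,\dots,Q^J)$ of points of this box such that $x_1\in H$ and
$$(x_j,Q^j)\in R_j\ \text{ and }\ V_j(x_j)\le u_j^*\ \text{ for all }j,\qquad C(Q)=0,\ \text{ where }Q=\sum_j(x_j-x_{j,0}).$$
Write $p^j=\nabla C(Q^j)$ and $p=\nabla C(Q)$. Define
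$$\delta_j(\zeta)=u_j^*-V_j(x_j),\qquad\nu(\zeta)=\max_j\|p^j-p\|.$$
All these objects are definable, by (O1) and Assumption 3.

Take a curve as in Lemma A.3. Lemma A.2 gives $p^j\cdot x_j'\le0$ for every $j$. Differentiating $C(Q)=0$ gives $p\cdot\sum_jx_j'=0$. Trader 1's first-order condition gives $\nabla V_1(x_1)=\lambda(x_1)p^1$. Differentiating $\delta_1=g$, we obtain
$$1=-\lambda(x_1)\,p^1\cdot x_1'\ \le\ -\lambda(x_1)\sum_jp^j\cdot x_j'\ =\ \lambda(x_1)\sum_j(p-p^j)\cdot x_j'\ \le\ K\nu\,\|\zeta'\|.$$
So (4) holds, and Lemma A.3 provides $\varphi$.

**(II) The state after an inspection.** Let $k\ge2$ and $t\in[s_k,t_k)$. If $j_t=1$, then
$$\|p_{t+1}-p_t\|\le Ka_t\le K\sqrt{\Delta_k}.$$
If $j_t\ne1$, then trader 1 arrives at times $t-1$ and $t+1$, both within the inspection. Hence $q_{t+1}=p_t$, and
$$\|p_{t+1}-p_t\|=\|p_{t+1}-q_{t+1}\|\le Ka_{t+1}\le K\sqrt{\Delta_k}. \tag{6}$$

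Let $\zeta_k$ consist of the positions at time $t_k$, with $Q^j$ equal to the liability just after the latest visit of trader $j$. Then $\zeta_k\in Z$ and $\delta_1(\zeta_k)=G_{t_k}$. Moreover, $\delta_j(\zeta_k)\to0$ for every $j$. All these latest visits lie in the $k$-th inspection, whose length is bounded. Hence $\nu(\zeta_k)\le K\sqrt{\Delta_k}$.

**(III) Summation.** Write $g_k=G_{t_k}$. If some $g_k$ is zero, then all later $\Delta_k$ vanish and we are done. Otherwise, (5) gives, for all large $k$,
$$K\varphi'(g_k)\sqrt{\Delta_k}\ge1. \tag{7}$$
By concavity, $\varphi(g_k)-\varphi(g_{k+1})\ge\varphi'(g_k)\Delta_{k+1}$. Together with (7), this yields
$$\Delta_{k+1}\le K\sqrt{\Delta_k}\,\big(\varphi(g_k)-\varphi(g_{k+1})\big).$$
By the inequality of arithmetic and geometric means,
$$2\sqrt{\Delta_{k+1}}\le\sqrt{\Delta_k}+K\big(\varphi(g_k)-\varphi(g_{k+1})\big).$$
Summing over $k$ proves the first claim.

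In the polynomially bounded case, put $\beta=1-2\kappa\in(0,1)$. Then (7) reads $g_k^{1+\beta}\le K(g_{k-1}-g_k)$. If $g_{k-1}\le2g_k$, then
$$g_k^{-\beta}-g_{k-1}^{-\beta}\ge\beta g_{k-1}^{-1-\beta}(g_{k-1}-g_k)\ge c.$$
If $g_{k-1}>2g_k$, the same difference is at least $(1-2^{-\beta})g_k^{-\beta}\ge c$. Thus $g_k=O(k^{-1/\beta})$. By Cauchy–Schwarz,
$$\sum_{n<k\le2n}\sqrt{\Delta_k}\le\sqrt{ng_n}=O\big(n^{-(1/\beta-1)/2}\big).$$
Summing over dyadic $n$ proves the second claim for any positive $\varepsilon<(1/\beta-1)/2$. $\square$

**Proof of (i) and (iii).** We show that
$$\sum_{t\ge1}t^\varepsilon\|p_{t+1}-p_t\|<\infty, \tag{8}$$
with $\varepsilon=0$ in general, and with some $\varepsilon>0$ in the polynomially bounded case. This implies both statements.

*Monitored sequences.* We may take $m$ even. The stretches $[k(m+2),\,k(m+2)+m+1)$ are then disjoint inspections.

By Lemma A.1 and the argument for (6), $\|p_{t+1}-p_t\|\le Ka_{t'}$, where $t'$ is the even element of $\{t,t+1\}$. Trader 1 actually gains $a_{t'}^2$ at time $t'$. So $a_{t'}\le\sqrt{\Delta_k}$ when $t_{k-1}\le t'<t_k$. Each $k$ accounts for boundedly many times $t$, all of order $k$. Thus (8) follows from Lemma A.4.

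*Random sequences.* The word $(1,2,1,3,1,\dots,1,J,1)$ has length $N=2J-1$ and is an inspection. Fix $l\in\{1,\dots,N\}$ and put $\tau_n=l+nN$. Let $\eta_n$ be the indicator that the $N$ arrivals starting at time $\tau_n$ spell this word. Then
$$\mathbb E[\eta_n\mid\mathcal F_{\tau_n}]\ge\rho^N.$$

By the strong law for bounded martingale differences [17], almost surely $\liminf_n n^{-1}\sum_{i<n}\eta_i\ge\rho^N$. So the windows with $\eta_n=1$ form an infinite sequence of disjoint inspections, and their starting times satisfy $s_k=O(k)$. Since $a_{s_k}\le\sqrt{\Delta_k}$, Lemma A.4 gives
$$\sum_n\eta_n\,\tau_n^\varepsilon\,a_{\tau_n}<\infty\quad\text{almost surely.}$$
Here $\varepsilon=0$ in general. In the polynomially bounded case, $\varepsilon$ is a path-dependent positive rational, which we may take to be the same for all $l$.

Now apply (L) to $Y_n=\eta_n\min\{1,\tau_n^\varepsilon a_{\tau_n}\}$ with $\mathcal G_n=\mathcal F_{\tau_n}$. We do this simultaneously for all $l$ and all rational $\varepsilon\ge0$. Because $a_{\tau_n}$ is $\mathcal F_{\tau_n}$-measurable,
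$$\mathbb E[Y_n\mid\mathcal G_n]\ge\rho^N\min\{1,\tau_n^\varepsilon a_{\tau_n}\}.$$
Summing over $l$, we obtain $\sum_t\min\{1,t^\varepsilon a_t\}<\infty$ almost surely. Hence $\sum_tt^\varepsilon a_t<\infty$, and (3) gives (8).

**Proof of (ii).** Write the trade at time $t$ as $z=Q_{t+1}-Q_t=z^\perp+m\mathbf e$, with $z^\perp\perp\mathbf e$. The Hessian of $C$ annihilates $\mathbf e$, and on bounded sets it is uniformly positive definite on $\mathbf e^\perp$. Hence
$$c\|z^\perp\|^2\le(p_{t+1}-p_t)\cdot z=(p_{t+1}-p_t)\cdot z^\perp.$$
So $\|z^\perp\|\le K\|p_{t+1}-p_t\|$. Also, $|m|=|C(Q_t+z^\perp)|\le\|z^\perp\|$. Statement (ii) now follows from (i). $\square$

### A.4 Proof of Corollary 3.2

The account's utility is smooth, concave and semialgebraic, so it is definable in every o-minimal structure. It represents the same preferences as $\sum_i\log x_i$. By Proposition 2.2, the account is marginal. The enlarged trading sequence is random in case (a) and monitored in case (b). $\square$

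## Appendix B. Proofs of the Results in Sections 4 and 5

### B.1 Proof of Proposition 4.1

Every trader arrives infinitely often, almost surely in the random case.

**(a)** After each visit of trader 1 we have $q_{t+1}=p_{t+1}$. Pass to the limit.

**(b)** For trader 1, the claim follows from (a), the concavity of $V_1$ and the convexity of $C$.

Let $j\ge2$, $x'\in B_j(x_j^*,Q^*)$ and $\tau\in(0,1)$. If $x'\neq0$, then $\tau x'$ satisfies the limiting budget constraint strictly. It is therefore available at all late visits of trader $j$. If $x'=0$, it is always available. In both cases, global optimality and continuity give $V_j(x_j^*)\ge V_j(\tau x')$. Let $\tau\uparrow1$.

**(c)** If $V_j(x_j^*+z)\ge V_j(x_j^*)$, then $C(Q^*+z)\ge0$. Otherwise, adding cash to $z$ would contradict (b). The bound on the Hessian now gives
$$p^*\cdot z_j\ge-\frac{\|z_j\|^2}{2b}.$$
For $j\notin\mathcal N$, the same argument applies to $\tau z_j$ for every $\tau\in(0,1]$. Letting $\tau\downarrow0$ gives $p^*\cdot z_j\ge0$. Finally, convexity gives
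$$-m\ge C\Big(Q^*+\sum_jz_j\Big)\ge\sum_jp^*\cdot z_j,$$
which proves the claim. $\square$

### B.2 Proof of Corollary 4.2

Any position with $V_j(x)\ge V_j(W_j\mathbf e)$ satisfies
$$x_i\ge W_j-\alpha_j^{-1}\log\big(1/\min_{\sigma,k}\omega^\sigma_{j,k}\big)>0\qquad\text{for all }i. \tag{9}$$
So all positions stay in a compact subset of $\mathbb R^I_{++}$, and trader 1 is marginal. Theorem 3.1 and Proposition 4.1 apply.

The function $V_j$ is a continuous selection of finitely many smooth functions. Its generalized gradient therefore lies in the convex hull of the gradients of the pieces selected nearby [22]. The multiplier rule for Lipschitz functions [4], applied to Proposition 4.1(b), gives a vector $\bar\omega_j$ as in the statement and a number $\lambda_j>0$ with
$$\alpha_j\bar\omega_{j,i}\,e^{-\alpha_jx^*_{j,i}}=\lambda_jp_i^*\qquad\text{for all }i.$$
Thus $x^*_{j,i}=\alpha_j^{-1}\log(\bar\omega_{j,i}/p_i^*)$, up to a term that does not depend on $i$. For the LMSR, $Q_i^*=b\log(p_i^*/\theta_i)$. Substituting both into $Q_i^*=\sum_j(x^*_{j,i}-W_j)$ gives (2). $\square$

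### B.3 Proof of Theorem 5.1

**Part (a).** Take the binary LMSR with $b=1$ and uniform prior. Fix $\mu>0$ and $L>2\mu$. All three traders have utilities of the form (1) with $\alpha_j=1$.

Traders 1 and 2 do not weight probabilities, and their beliefs have log-odds $L$ and $-L$. Trader 3 has belief $(1/2,1/2)$ and $w_3(1/2)=e^\mu/(1+e^\mu)$. His utility is therefore the larger of two expected utilities, whose beliefs have log-odds $\mu$ and $-\mu$. The endowments are as in Corollary 4.2, so by (9) the constraint $x\ge0$ never binds.

Let $s_j=x_{j,1}-x_{j,2}$. The log-odds of the price equal $s_1+s_2+s_3$. Consider a trader whose belief $\pi$ has log-odds $\ell$, and let $m$ be the sum of the other traders' $s_j$. His budget constraint has the form $\sum_i\tilde p_ie^{x_i}\le A$, where $\tilde p$ has log-odds $m$ and $A$ does not depend on $\pi$. By Cauchy–Schwarz,
$$\sum_i\pi_ie^{-x_i}\ \ge\ \frac1A\Big(\sum_i\sqrt{\pi_i\tilde p_i}\Big)^2=\frac{\cosh^2((\ell+m)/4)}{A\cosh(\ell/2)\cosh(m/2)} .$$
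Equality holds at exactly one feasible point, and there $s=(\ell-m)/2$. Hence, when $m\ne0$, trader 3 has a unique optimum, and it corresponds to $\ell=-\mu\,\mathrm{sign}(m)$.

Use the sequence $1,3,2,3,1,3,2,3,\dots$. Count only the moves of traders 1 and 2. Let the $n$-th such move set $s_1=r_n$ if $n$ is odd, and $s_2=-r_n$ if $n$ is even. Then $r_0=0$ and $r_1=L/2$. Put $d_n=r_n-r_{n-1}$.

Suppose that $d_n>0$ and that $n$ is odd. Trader 3 faces $m=d_n$ and chooses $s_3=-(\mu+d_n)/2$. Trader 2 then faces $m=(r_n+r_{n-1}-\mu)/2$. Therefore
$$r_{n+1}=\tfrac14\,(2L-\mu+r_n+r_{n-1}).$$
By symmetry, the same recursion holds for even $n$. It gives
$$d_1=\frac L2>0,\qquad d_2=\frac{L-2\mu}8>0,\qquad d_{n+1}=\frac{d_n+d_{n-1}}4\quad(n\ge2).$$
By induction all $d_n$ are positive, and $d_n\to0$. After the $n$-th move of trader 3, the log-odds of the price are $(-1)^n(\mu-d_n)/2$. They do not converge.

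**A common construction for parts (b) and (c).** Let $I=3$ and $J\le3$, and give every trader the endowment $10\,\mathbf e$. Write $x=\bar x\,\mathbf e+s$ with $s\in\mathbf e^\perp$, and identify $\mathbf e^\perp$ isometrically with $\mathbb R^2$. Likewise, write $Q=\bar Q\,\mathbf e+S$. For a small $\epsilon>0$, set
$$C(Q)=\bar Q+\epsilon\,h(S),\qquad V_j(x)=\bar x+\epsilon\,v_j(s)\quad\text{on }X_j=\mathbb R^3_+.$$
Here $h(S)=\|S\|^2/2$ for $\|S\|\le100$, and $h(S)=100\|S\|-5000$ otherwise. Assumptions 1 and 2 hold when $\epsilon$ is small.

Every feasible state has $\sum_j\bar x_j\le30$, and hence $\|S\|\le90$. The price is therefore $\mathbf e/3+\epsilon S$. If $m$ is the sum of the other traders' vectors $s$, then trader $j$ maximizes
$$v_j(s)-\tfrac12\|s+m\|^2, \tag{10}$$
subject to $x\ge0$.

In both examples below, the unconstrained maximizers of (10) satisfy $\|s\|\le4$. Utility does not decrease, so the corresponding positions have $\bar x\ge10-O(\epsilon)$. Thus they are feasible and stay away from the boundary of the orthant.

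**Part (b).** Write $s=(\xi,\chi)$, and take
$$v_1=-\tfrac12(\xi-1)^2-2|\chi|,\qquad v_2=-\tfrac12(\xi+1)^2-2|\chi|,\qquad v_3=-\tfrac12\xi^2+|\chi|-\max\{0,-\xi\chi\}.$$
All the data are semialgebraic, and $V_1$ and $V_2$ are concave.

By induction on time, (10) has the following solutions. Traders 1 and 2 always keep $\chi=0$, because $|\chi_3|\le1$. Trader 3 chooses $\xi_3=-(\xi_1+\xi_2)/2$ and $\chi_3=\pm1$, with $\chi_3=\mathrm{sign}(\xi_3)$ whenever $\xi_3\ne0$.

Put $y=(\xi_1-1,\ \xi_2+1,\ \xi_3)$, so that initially $y=(-1,1,0)$. A visit of trader $j$ replaces $y_j$ by minus one half of the sum of the other two coordinates. This preserves the bound $\|y\|_\infty\le1$. It also preserves the property that at least two coordinates are nonzero, so $y$ never vanishes.

Start from any reachable state, and let trader 3 arrive. Afterwards $\|y\|_\infty=\max\{|y_1|,|y_2|\}$. By symmetry, assume that this maximum is $|y_2|$, and call the current value of the second coordinate $u\neq0$.

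Repeating the word $(1,3)$ drives $y$ geometrically to $u\,(-\frac13,1,-\frac13)$. From that point, repeating $(2,3)$ drives it geometrically to $u\,(-\frac13,\frac19,\frac19)$. The updates are linear and do not increase $\|\cdot\|_\infty$. So there is an absolute constant $n$ such that, with $n$ repetitions in each phase, $y_3$ has opposite signs at the ends of the two phases.

Thus, from every reachable state, some word of length $4n+1$ makes $\chi_3$ take both values $\pm1$. This word has conditional probability at least $\rho^{4n+1}$. By (L), $\chi_3$ almost surely changes sign infinitely often. The second coordinate of $S$ equals $\chi_3$, so the price diverges.

**Part (c).** Identify $\mathbb R^2$ with $\mathbb C$. For $n\ge n_0$, let
$$y_n=(1+n^{-1/4})\,e^{\mathrm i\log n}.$$
Let $Y$ be the compact set consisting of these points and the unit circle. Define a continuous function $f$ on $Y$ by $f(y_n)=2/n$, and $f=0$ on the circle.

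We claim that, if $n_0$ is large, then $y_{n+1}$ is the unique minimizer on $Y$ of
$$\Phi_n(y)=f(y)-f(y_n)+\|y-y_n\|^2.$$
There are four cases.

- At $y_{n+1}$, we have $\Phi_n=-(1+o(1))/n^2$.
- At $y_k$ with $k\le n$, we have $\Phi_n\ge0$.
- At $y_{n+k}$ with $2\le k\le n/10$, the squared distance to $y_n$ is at least $4\sin^2(\frac12\log(1+k/n))\ge0.9\,k^2/n^2$. Hence $\Phi_n\ge(0.9k^2-2k)/n^2\ge-0.4/n^2$.
- At every remaining point of $Y$, the modulus differs from $|y_n|$ by at least $(1-1.1^{-1/4})\,n^{-1/4}$. Hence $\Phi_n>0$.

This proves the claim.

Now define the Lipschitz function
$$F(y)=\min_{y'\in Y}\{f(y')+9\|y-y'\|\},\qquad y\in\mathbb R^2.$$
It satisfies $F\le f$ on $Y$. The diameter of $Y$ is at most 4. So if $y'$ attains the minimum for $y$, then
$$F(y)+\|y-y_n\|^2\ \ge\ f(y')+\|y'-y_n\|^2+\|y-y'\|.$$
It follows that $y_{n+1}$ is also the unique minimizer of $F+\|\cdot-y_n\|^2$ on the whole plane.

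Take two traders with
$$v_1(s)=-\tfrac12\|s\|^2,\qquad v_2(s)=\tfrac14\big(\|s\|^2-F(s+y_{n_0})\big).$$
Trader 1 is marginal, and by (10) he always sets $s_1=-s_2/2$. This relation also holds initially. When it holds, the objective (10) of trader 2 equals
$$-\tfrac14\big(F(s+y_{n_0})+\|s-s_2\|^2\big)+\text{const}.$$
So trader 2 moves from $s_2=y_n-y_{n_0}$ to $s_2=y_{n+1}-y_{n_0}$. A repeated visit by the same trader changes nothing.

Hence, after the successive moves of trader 1, the price runs through the values $\mathbf e/3+\epsilon(y_n-y_{n_0})/2$. These accumulate on an entire circle, so the price does not converge. $\square$
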